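# The Price of an Unknown Tolerance in Meta-Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-safe reinforcement learning solves a stream of constrained Markov decision processes (CMDPs) from a learned initialization. Khattar et al. (2023) bound the task-averaged regret by $\mathcal O(D/\sqrt M)$, where $M$ is the number of steps per task and $D^2$ measures the spread of the optimal policies in KL divergence. Their proof sets each task's constraint tolerance from that task's own optimal policy. We show that this knowledge is essential, and we find the rate that holds without it. On tasks with two states, two actions and one constraint, their algorithm with any tolerance chosen from past tasks has regret $\Omega(M^{-1/3})$. There the stated bound is $\mathcal O(M^{-2/3})$, and learning from scratch gives $\mathcal O(M^{-1/2})$. Over all first-order methods, when errors may not cancel between tasks, the dimension-free minimax rate for many tasks and a fixed discount factor is
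$$\Theta\Big(\min\Big\{\frac{D}{\sqrt{\xi M}},\ \frac{D}{M^{1/4}},\ \Big(\frac{D^2}{M}\Big)^{1/3}\Big\}\Big),$$
where $\xi\ge0$ is the Slater margin. We also find the minimax rate when an adviser may send one of $k$ hints per task. For $D\ge2$, the displayed rate is also the statistical minimax rate with sampled critics and a single constraint.

## 1 Introduction

Initialization-based meta-learning rests on a within-task bound that is linear in the divergence between the initialization and the solution (Khodak et al., 2019). Averaging such a bound gives a guarantee in terms of the *average* divergence. Khattar et al. (2023) carried this idea to safe reinforcement learning through the CMDP-within-online framework, with CRPO (Xu et al., 2021) as the within-task algorithm.

Constraints add a difficulty to this plan. Besides an initialization and a learning rate, CRPO needs a tolerance that decides which iterates count as feasible. The within-task bound is proved for a tolerance that grows with the divergence of the *current* task. The meta-learner does not know this number, even in the ideal setting where optimal policies are revealed after each task. In unconstrained optimization, an unknown distance to the solution costs at most logarithmic factors (Carmon & Hinder, 2024), so one might expect an easy repair.

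We prove that the cost here is polynomial, and we determine it. Our contributions are the following.

1. **A two-state example.** The algorithm in Lemma 1 of Khattar et al., with any tolerance chosen from the past, can be polynomially worse than not meta-learning at all (Theorem 2.1).

2. **The minimax rate.** No randomized first-order method beats the rate in the abstract (Theorem 3.1), and simple variants of CRPO attain it (Theorem 3.2).

3. **The amount of oracle information needed.** Without a Slater margin, a $k$-valued hint per task reduces the worst-case loss over $D/\sqrt M$ from $M^{1/4}$ to $M^{1/2^{k+1}}$, up to factors polynomial in $k$. Recovering $D/\sqrt M$ takes $(1+o(1))\log_2\log_2M$ hint values (Corollary 1).

4. **A statistical version.** For $D\ge 2$, the same rate holds for learners that see noisy estimates of every critic (Theorem 3.3).

The main technical ingredient is a family of linear programs that a first-order method cannot tell apart, although their solutions lie at very different distances from the initialization. Appendix A discusses related work and credits the standard tools we use.

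## 2 CMDP-within-online framework

### 2.1 CMDP and the primal approach

**Model.** Tasks $t=1,\dots,T$ share finite sets $\mathcal S,\mathcal A$ and a discount factor $\gamma$. Put $H=1/(1-\gamma)$. Each task has its own initial distribution, transitions, reward $c_0$, costs $c_1,\dots,c_p$ and limits $d_1,\dots,d_p$. Rewards, costs and limits lie in $[0,1]$. We omit the index $t$ when discussing one task.

**Value function.** We multiply discounted sums by $1-\gamma$, so the values $J_i(\pi)$ and critics $Q^i_\pi(s,a)$ lie in $[0,1]$. The task is to maximize $J_0$ subject to $J_i\le d_i$ for $i\ge1$. Let $\pi^*$ be an optimal policy and $\nu^*$ its discounted state distribution. Define
$$\Delta(\pi)=J_0(\pi^*)-J_0(\pi),\qquad g(\pi)=\max_{i\ge1}\big(J_i(\pi)-d_i\big),\qquad \ell(\pi)=\max\{\Delta(\pi),g(\pi)\}.$$
An output may be a mixture of policies, whose values are the corresponding averages. Every mixture has the same values as some stationary policy (Altman, 1999), so $0\le\ell\le1$. A task has *margin* $\xi\in[0,1/2]$ if some policy has $g\le-\xi$. Khattar et al. assume only feasibility, which is the case $\xi=0$.

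**Primal approach.** Starting from $\pi_0=\phi$, a natural policy gradient step has the form
$$\pi_{m+1}(a|s)\propto\pi_m(a|s)\exp\big(\alpha G_m(s,a)\big),\qquad m=0,\dots,M-1.\tag{1}$$
CRPO with tolerance $\eta\ge0$ *accepts* $\pi_m$ if $g(\pi_m)\le\eta$, and then uses $G_m=Q^0_{\pi_m}$. Otherwise it uses $G_m=-Q^i_{\pi_m}$ for a constraint violated by more than $\eta$. It returns the uniform mixture of the accepted iterates. If there are none, we let it return any mixture of its iterates.

### 2.2 Meta-SRL problem setup

In each task the learner makes $M$ adaptive queries and returns $\hat\pi_t$. We consider two kinds of access.

**Definition 1.** At a queried policy $\pi$:

- The *first-order oracle* returns $J_0(\pi)$ and $Q^0_\pi$, the smallest index $i$ attaining $g(\pi)$, and $g(\pi)$ and $Q^i_\pi$.
- The *sampled oracle* returns estimates in $[0,1]$ of $J_i(\pi)$ and $Q^i_\pi(s,a)$ for all $i,s,a$, unbiased given the past. The limits $d_i$ are known.

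The first oracle suffices to run exact-critic CRPO with a most violated constraint. The second can be implemented by rollouts of geometric length.

At the start of each task, an adviser who knows the history and the current task may send a *hint* in $\{1,\dots,k\}$. The case $k=1$ means no hint. After the task, $(\pi_t^*,\nu_t^*)$ is revealed, as in the ideal setting of Khattar et al.

**Definition 2.** The task-averaged optimality gap, constraint violations and *uncancelled regret* are
$$\bar R_0=\frac1T\sum_t\mathbb E\,\Delta_t(\hat\pi_t),\qquad \bar R_i=\frac1T\sum_t\mathbb E\,[J_{t,i}(\hat\pi_t)-d_{t,i}],\qquad \bar R^+=\frac1T\sum_t\mathbb E\,\ell_t(\hat\pi_t).$$

The first two are the TAOG and TACV of Khattar et al. In $\bar R^+\ge\max_i\bar R_i$, slack or surplus reward in one task cannot pay for an error in another.

### 2.3 Task-similarity and the tolerance

Write
$$K_t(\phi)=\mathbb E_{s\sim\nu_t^*}\big[D_{KL}(\pi_t^*(\cdot|s)\,|\,\phi(\cdot|s))\big],\qquad D^{*2}=\min_\phi\frac1T\sum_tK_t(\phi).$$
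In all our constructions the optimal policy is unique on the states it visits, so $D^*$ is unambiguous.

Up to constants depending on $\gamma,|\mathcal S|,|\mathcal A|$, Equation (2) of Khattar et al. states that
$$\ell_t(\hat\pi_t)\lesssim\frac{K_t(\phi_t)}{\alpha M}+\alpha.\tag{2}$$
Their Lemma 1 uses (2) with the following choices:

- **(a)** The initializations $\phi_t$ have all entries at least a fixed $\varrho>0$ and have regret $o(T)$ on the losses $K_t$.
- **(b)** The learning rate is $\alpha=C\sqrt{(D^{*2}+o(1))/M}$ as $T\to\infty$, for a constant $C>0$.

Averaging (2) then bounds $\bar R^+$, and hence every $\bar R_i$, by $\mathcal O(D^*/\sqrt M)$ for large $T$. However, the proof of (2) in their Appendix D takes the tolerance $\eta_t$ to be the right-hand side of (2). This requires $K_t(\phi_t)$ before task $t$ is solved. Their later guarantees use a tolerance of the same kind.

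**Theorem 2.1.** *Fix $\gamma$ and $C$. There is $c>0$ such that the following holds for all large $M$. Run exact-critic CRPO under (a) and (b), with tolerances $\eta_t\ge0$ chosen by any randomized rule from the earlier tasks. Then for all large $T$ there is a task sequence with $|\mathcal S|=|\mathcal A|=2$ and $p=1$ such that*
$$D^*/\sqrt M\le M^{-2/3}\qquad\text{and}\qquad\max\{\bar R_0,\bar R_1\}\ge c\,M^{-1/3}.$$

On the same tasks, CRPO from the uniform policy achieves $\mathcal O(M^{-1/2})$ (Xu et al., 2021). The example uses the original signed regrets, and its size is constant, so factors of $|\mathcal S||\mathcal A|$ cannot explain the gap. The next section asks what a different algorithm could achieve.

## 3 Minimax rates without the tolerance oracle

For $D>0$ define
$$\varepsilon=\min\Big\{1,\frac D{\sqrt M}\Big\},\qquad\kappa=\max\big\{\xi,\ M^{-1/2},\ \varepsilon^{1/(2-2^{-k})}\big\},\qquad z=\kappa^{-1/2^k},\qquad\mathcal R_k(D)=\varepsilon z.$$
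For $D\le\sqrt M$, the quantity $\mathcal R_1(D)$ is the minimum displayed in the abstract.

Both bounds use the nondecreasing levels $\eta_j=\varepsilon z^{2^j-1}$ for $j=0,\dots,k$. They satisfy
$$\frac{\eta_{j+1}}{\eta_j^2}=\frac1{\kappa\eta_k}=\frac z\varepsilon\quad(0\le j<k),\qquad\kappa=\max\{\xi,M^{-1/2},\eta_k\}.\tag{3}$$
For the last identity, note that $\eta_k=\varepsilon\kappa^{-1+2^{-k}}$. Thus $\eta_k\le\kappa$, with equality exactly when the third term attains the maximum defining $\kappa$.

### 3.1 Lower bound for first-order methods

Suppose that gaining reward $r$ appears to cost violation $\kappa r$. In most tasks this cost is real. In a fraction $\kappa$ of the tasks, a move of KL length about $M\kappa^2r^2$ removes it, but $M$ queries cannot tell whether that move exists. Taking the reward loses $\kappa r$ on the common tasks, and declining it loses $r$ on the rare ones. Either choice loses about $\kappa r$ on average, while $D^2\approx M\kappa^3r^2$. The proof of the next theorem applies this idea at $k+1$ scales.

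**Theorem 3.1 (Lower bound).** *Let $k,M\ge1$, $0<D\le\sqrt M$, $\xi\in[0,1/2]$ and $\gamma\in[0,1)$. There is a finite family of one-state tasks with margin $\xi$ such that the following holds for all large $T$. For every randomized learner with the first-order oracle and every $k$-valued adviser, some sequence from the family has $D^*\le D$ and*
$$\bar R^+\ge\frac{\mathcal R_k(D)}{400\,(k+1)^{5/2}}.$$
*This remains true if the learner is given every past task in full and the unordered list of all $T$ tasks.*

**Remark 1.** The family has $2^{\mathcal O(kM)}$ actions and constraints. When $\eta_k\le M^{-1/2}$, which includes the whole regime $D/M^{1/4}$, only $\mathcal O(kM)$ of each are needed (Appendix C.4). Many actions are unavoidable for rates far above $M^{-1/2}$, because CRPO from the uniform policy achieves $\mathcal O(H\sqrt{\log|\mathcal A|/M})$.

### 3.2 A matching algorithm

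Put $D_T^2=D^2+|\mathcal S||\mathcal A|\log(e(T+1))/T$ and $u_t=H\sqrt{K_t(\phi_t)/M}$.

> **Algorithm 1.** Compute $\kappa$ and the levels $\eta_j$ with $HD_T$ in place of $D$. For each task $t$:
>
> 1. Initialize at
> $$\phi_t(a|s)=\frac{1+\sum_{t'<t}\nu^*_{t'}(s)\pi^*_{t'}(a|s)}{|\mathcal A|+\sum_{t'<t}\nu^*_{t'}(s)}.$$
> 2. Receive the hint $j$. It is the least $j\in\{1,\dots,k-1\}$ with $u_t\le\eta_j$, or $k$ if there is none. Set $\eta=\eta_j$ and $\alpha=\eta/H$.
> 3. If $j=k$ and $\kappa=\xi$, run the *penalty method*. Apply (1) with $G_m=\frac\xi2Q^0_{\pi_m}-\mathbf 1\{g(\pi_m)>\eta\}\,Q^{i}_{\pi_m}$, where $i$ is the returned constraint. Output the uniform mixture of $\pi_0,\dots,\pi_{M-1}$.
> 4. Otherwise run *guarded CRPO*. Run CRPO with tolerance $2\eta$, and let $\tilde\pi$ be the accepted iterate of largest reward. Output $\tilde\pi$ if it exists and $J_0(\tilde\pi)\ge J_0(\phi_t)-3\eta\sqrt M$. If not, output $\phi_t$.

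For $k=1$, the algorithm uses nothing about the current task except the oracle replies.

**Theorem 3.2 (Upper bound).** *On every sequence of CMDPs with margin $\xi$ and $D^*\le D$, Algorithm 1 satisfies*
$$\max_i\bar R_i\le\bar R^+\le12\,\mathcal R_k(HD_T)\le12H\,\mathcal R_k(D_T).$$

Since $D_T\to D$, Theorems 3.1 and 3.2 match for large $T$ up to a factor $\mathcal O(Hk^{5/2})$.

**Corollary 1.** *Fix $\gamma$, and let $\xi=0$ and $0<D\le1$. As $M\to\infty$, the number of hint values that is necessary and sufficient for a dimension-free guarantee $\limsup_T\bar R^+=\mathcal O(D/\sqrt M)$ is $(1+o(1))\log_2\log_2M$.*

**Remark 2.** Without constraints, Lemma 3 below gives $\mathcal O(HD_T/\sqrt M)$ with no hints. The factor $z$ is therefore caused by the constraints. With a small margin that still satisfies $\kappa=\xi$, and with no hints, this factor is $\xi^{-1/2}$.

### 3.3 Sampled critics

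The first-order oracle shows one constraint per query. The obstruction persists when there is only one constraint and the learner samples it everywhere.

**Theorem 3.3.** *Consider the sampled oracle with no hints.*

1. *Let $2\le D\le\sqrt M$. There is a finite family of one-state, one-constraint tasks with margin $\xi$ such that, for all large $T$, every learner has $\bar R^+\ge\mathcal R_1(D)/300$ on some sequence with $D^*\le D$. The learner may be given the reward function and $M$ independent Bernoulli samples of every action's cost.*
2. *Some learner achieves $\bar R^+\le16\,\mathcal R_1(\tilde D)$ on every sequence with margin $\xi$ and $D^*\le D$, where $\tilde D^2=H^2(D_T^2+8)+\log(p+1)$.*

For fixed $\gamma$ and $p$ and no margin, accuracy $\delta$ therefore requires $\Theta(D^2/\delta^3)$ queries per task. A bound of the form $D/\sqrt M$ would predict $D^2/\delta^2$.

## 4 Conclusion and future directions

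The rate $D/\sqrt M$ in the CMDP-within-online framework depends on knowing how far the current task is from the initialization. We determined the dimension-free rate without that knowledge, and with any fixed number of hint values.

The results have three limits. First, the lower bounds for general algorithms concern $\bar R^+$; for the signed regrets we prove only Theorem 2.1. Second, they do not cover arbitrary learners that read exact critics of all constraints at every step. Third, the upper bounds assume that $D$ and $\xi$ are known and that optimal policies are revealed after each task. The sharp dependence on $H$ and $|\mathcal A|$ remains open.

# Appendix

Appendix A reviews related work. Appendix B proves a reduction shared by all the lower bounds, and then Theorem 2.1. Appendices C, D and E prove Theorems 3.1, 3.2 and 3.3.

## A Related work

**Meta-safe RL.** The closest work is Khattar et al. (2023), which builds on Khodak et al. (2019). Xu & Zhu (2025) study safe adaptation of a meta-policy. Ni & Kamgarpour (2026) prove matching test-time sample bounds in terms of a covering complexity of the task distribution. That quantity is based on closeness of the models, whereas $D^*$ restricts only the optimal policies. We know of no earlier lower bound that isolates the role of the tolerance.

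**Adaptation to an unknown distance.** Carmon & Hinder (2024) study stochastic convex optimization without functional constraints. With a known Lipschitz constant, a multiplicative uncertainty $\rho$ in the distance costs $\Theta(\sqrt{\log\rho})$ in expectation. Their polynomial lower bounds, like that of Attia & Koren (2024), also require an unknown gradient or noise scale. Our unequal weighting of near and far instances resembles theirs, but the price in Theorem 3.1 is polynomial with exact gradients of known scale.

With functional constraints, Deng et al. (2024) adapt to the distance when the optimal value is known, and work on a bounded domain when it is not. Lin et al. (2020) adapt under an error bound condition.

**Tools.** Switching between the objective and the constraints goes back to Polyak (1967); see also Lan & Zhou (2020). Hiding signs behind a maximum is due to Nemirovski & Yudin (1983), and our count of revealed signs is in the spirit of Braun et al. (2017). Lemma 2 adapts the analysis of Cover (1991) and Blum & Kalai (1999). Lemma 3 is the usual exponential-weights analysis of natural policy gradient (Agarwal et al., 2021). Lemma 5 is an exact-penalty argument, and Appendix E.2 uses a variant of the primal-dual method of Ding et al. (2020).

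## B Proofs for Section 2

### B.1 From a prior to a task sequence

Let $\mu$ be a distribution on finitely many tasks. For each $T$, fix a list of $T$ tasks from its support whose frequencies converge to $\mu$. Present the list in uniformly random order $\mathcal M_1,\dots,\mathcal M_T$. Let $\mathcal F_t$ be the history before task $t$, including the random seeds of the learner and the adviser.

**Lemma 1.** *For functions $f_t$ bounded by a fixed constant,*
$$\frac1T\sum_t\mathbb E f_t(\mathcal F_t,\mathcal M_t)=\frac1T\sum_t\mathbb E\int f_t(\mathcal F_t,\cdot)\,d\mu+o(1),$$
*uniformly over the $f_t$. Moreover, $D^*$ does not depend on the order, and $\limsup_TD^{*2}\le\mathbb E_\mu K(\phi)$ for every $\phi$.*

*Proof.* Given $\mathcal F_t$, the law $\mu_t$ of $\mathcal M_t$ is the empirical distribution of the remaining tasks. These form a sample without replacement of size $T-t+1$, so each frequency has variance at most $1/(T-t+1)$. Hence $\frac1T\sum_t\mathbb E\|\mu_t-\mu\|_1\to0$, which gives the first claim. The others follow from the definition of $D^*$. ∎

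It therefore suffices to bound the expected loss on one task drawn from $\mu$, for every fixed history. Some fixed order then does at least as badly as the random order.

### B.2 Proof of Theorem 2.1

**The tasks.** Let $\mathcal S=\{1,2\}$, with both states absorbing, and $\mathcal A=\{\pm1\}$. Write $x$ and $y$ for the mean action in states 1 and 2. Unspecified rewards and costs are zero. The parameter $\theta\in(0,1]$ is chosen below.

- The *common* task starts in state 2. It has $c_0(2,a)=c_1(2,a)=(1+a)/2$ and $d_1=1/2$. Its optimum is $y=0$, and
$$\Delta=-y/2,\qquad g=y/2.$$
- The *rare* task with sign $\sigma\in\{\pm1\}$ starts in a uniform state. It has $c_0(2,a)=(1+\sigma a)/2$, $c_1(1,a)=\theta(1-\sigma a)/2$ and $d_1=0$. Its optimum is $x=y=\sigma$, and
$$\Delta=(1-\sigma y)/4\ge0,\qquad g=\theta(1-\sigma x)/4\ge0.$$

Let $q=M^{-1/3}$, and let $\mu$ give each rare task probability $q/2$. Use lists with equally many rare tasks of each sign. With $U$ the uniform distribution on $\mathcal A$,
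$$\mathbb E_\mu K(\phi)=q\log2+\tfrac q2D_{KL}(U|\phi(\cdot|1))+(1-\tfrac q2)D_{KL}(U|\phi(\cdot|2)).\tag{4}$$
Thus $D^{*2}\to q\log2$, and $D^*/\sqrt M\le M^{-2/3}$ for large $T$.

**The dynamics.** In an absorbing state, $Q^i_\pi(s,a)$ equals $(1-\gamma)c_i(s,a)$ plus a term independent of $a$. Put $h=\alpha(1-\gamma)/2$.

In the common task, $v=\operatorname{artanh}y$ rises by $h$ after an accepted iterate and falls by $h$ after a rejected one. In a rare task, a constraint step changes $\operatorname{artanh}x$ by $\sigma h\theta$ and leaves $y$ fixed, while a reward step leaves $x$ fixed.

By (b), $h$ converges as $T\to\infty$ to some $h_\infty=\Theta(M^{-2/3})$, which does not depend on $\theta$. Set $\theta=1/(8Mh_\infty)=\Theta(M^{-1/3})$. Take $M$ large, and then $T$ so large that $h_\infty/2\le h\le2h_\infty$.

The losses $K_t(\phi_t)$ are at most $\log(1/\varrho)$. By (a) and Lemma 1, the average of (4) at the $\phi_t$ tends in expectation to its minimum $q\log 2$. Hence, outside an expected $o(1)$ fraction of rounds, the initialization has $|\operatorname{artanh}x_0|\le h$ and $|v_0|\le h$.

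Fix such a round, and consider the output's value of $Z=\Delta+2g$. It equals $y/2$ in the common task and is nonnegative in the rare tasks.

**Case 1: $\eta_t<\theta/8$.** In a rare task, every iterate has $|x|\le h+Mh\theta\le1/2$, so $g\ge\theta/8$. No iterate is accepted and $y$ never moves. Therefore $Z\ge\Delta\ge1/8$.

In the common task, $v$ falls only when it is positive, so every iterate has $v\ge-h$. Altogether,
$$\mathbb E_\mu Z\ge q/8-h/2=\Omega(M^{-1/3}).$$

**Case 2: $\eta_t\ge\theta/8$.** Put $L=\theta/4$. In the common task, every iterate with $v\le L$ is accepted. So $v$ exceeds $L$ within $L/h+2=\mathcal O(M^{1/3})$ steps, and afterwards stays above $L-h\ge L/2$. Also $v\ge-h$ throughout.

Since $v_M-v_0\ge-2h$, at least $M/2-1$ iterates are accepted. For large $M$, their mixture has
$$y\ge\big(1-\mathcal O(M^{-2/3})\big)\tanh(L/2)-h\ge L/4.$$
Hence $\mathbb E_\mu Z\ge(1-q)\theta/32=\Omega(M^{-1/3})$.

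Because $Z$ is bounded, Lemma 1 gives an order with $\bar R_0+2\bar R_1=\Omega(M^{-1/3})$ for all large $T$. Finally, $\max\{\bar R_0,\bar R_1\}\ge(\bar R_0+2\bar R_1)/3$. ∎

## C Proof of Theorem 3.1

### C.1 The tasks

There is one state, so $J_i(\pi)=\langle c_i,\pi\rangle$ and $Q^i_\pi=(1-\gamma)c_i+\gamma J_i(\pi)$. Let $N=4kM$. The actions are the points $(a_0,\dots,a_N)$ of the cube $\{\pm1\}^{N+1}$, together with one safe action $\bot$ whose coordinates are all zero. For a policy $\pi$, write
$$w=\pi(\bot),\qquad y=\mathbb E_\pi a_0,\qquad x_j=\mathbb E_\pi a_j\quad(1\le j\le N).$$
For $l=0,\dots,k$, set
$$\theta=\frac1{5(k+1)^{3/2}},\qquad\delta_l=\theta(l+1)\eta_l,\qquad r_l=\frac{\delta_l}\kappa.$$
By (3), $0<\delta_l\le r_l\le1/5$.

A task is indexed by signs $\sigma\in\{\pm1\}^N$, a position $I\in\{1,\dots,N\}$ and a level $l$. Let $\pi^l$ be the product distribution on the cube with $y=r_l$ and $x_j=\sigma_j\delta_l$. All limits equal $1/2$. The reward is
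$$J_0=\frac{1-w}2+\frac y{32}.$$
The first $N$ constraints, which we call *visible*, are
$$J_j-\tfrac12=\tfrac18(\kappa y-\sigma_jx_j)-\xi w.\tag{5}$$
They are followed by one *hidden* constraint for each cube point $b$:
$$J_b-\tfrac12=\tfrac18\Big(\kappa y+\sigma_Ix_I-2\delta_l(1-w)+\delta_l\big[\pi(b)-(1-w)\pi^l(b)\big]\Big)-\xi w.\tag{6}$$
These expressions are affine in $\pi$, and each $J$ lies in $[0,1]$ at every single action. They therefore define valid rewards and costs. The action $\bot$ has $g=-\xi$.

### C.2 Optimal policies and losses

The square brackets in (6) sum to zero over $b$. Average (6) over $b$, and then average the result with (5) for $j=I$. Since $\xi\le\kappa$,
$$g(\pi)\ge\tfrac18(\kappa y-\delta_l)-\kappa w.\tag{7}$$
A feasible policy therefore has $y\le r_l+8w$, and so $J_0\le\frac12+\frac{r_l}{32}-\frac w4$. The policy $\pi^l$ makes every constraint tight and has reward $\frac12+\frac{r_l}{32}$. Hence it is optimal, and every optimal policy has $w=0$ and $y=r_l$.

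For such a policy, (5) gives $\sigma_Ix_I\ge\delta_l$. Then (6) gives $\pi(b)\le\pi^l(b)$ for all $b$. Thus $\pi^l$ is the unique optimum.

Fix $\sigma$ and $I$, and write $\ell_l$ for the loss at level $l$. For $l<l'$, the optimality gap gives $\ell_{l'}(\pi)\ge\frac{r_{l'}-y}{32}+\frac w2$. Combining this with (7), every $\pi$ satisfies
$$\ell_l(\pi)+4\kappa\,\ell_{l'}(\pi)\ge\frac{\delta_{l'}-\delta_l}8\ge\frac{\theta\eta_{l'}}8.\tag{8}$$

Under the prior $\mu$, the variables $\sigma,I,l$ are independent, and the first two are uniform. Level $l\ge1$ has probability $q_l=\varepsilon^2/((k+1)\eta_l^2)$, and level 0 has the remaining probability. Since $\eta_l\ge\eta_0=\varepsilon$,
$$q_l\ge\frac{\varepsilon^2}{(k+1)\eta_l^2}\quad(0\le l\le k),\qquad\sum_lq_l\eta_l^2\le2\varepsilon^2.$$

Let $\phi$ be uniform on the cube. A random sign with mean $x$ has divergence at most $x^2$ from a uniform sign. Using $\kappa^{-2}\le M$,
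$$D_{KL}(\pi^l|\phi)\le r_l^2+N\delta_l^2\le5kM\delta_l^2\le M\eta_l^2/5.\tag{9}$$
Hence $\mathbb E_\mu K(\phi)\le\frac25D^2$.

### C.3 The levels are indistinguishable

Fix the history, so that the learner and the adviser are deterministic. For each of the $k$ hints in turn, simulate the learner against an oracle that uses only the visible constraints. These *reference runs* depend only on $\sigma$.

A query in a reference run can be answered as follows. List the $2N$ pairs $(j,\tau)$, with $\tau\in\{\pm1\}$, in decreasing order of $-\tau x_j$, breaking ties by increasing $j$. Scan the list, reading $\sigma_j$ at each pair, and stop at the first pair with $\sigma_j=\tau$. That pair determines the reply.

A sign read for the first time stops the scan with conditional probability $1/2$. So each query reads at most two new signs in expectation. Let $B$ be the set of positions read in all $k$ runs. Then $\mathbb E|B|\le2kM=N/2$. Since $I$ is independent of $\sigma$,
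$$\Pr(I\notin B)\ge1/2.$$

Suppose $I\notin B$. At every reference query, both pairs $(I,\pm1)$ come after the returned pair $(j,\sigma_j)$. Hence $|x_I|\le-\sigma_jx_j$. Since $\pi(b)\le1-w$, each hidden constraint has value at most $\frac18(\kappa y+|x_I|)-\xi w$, which is at most the value of constraint $j$.

Ties go to the smaller index, so the true oracle gives the reference reply at every level. By induction over the queries, the output depends on the level only through the hint.

There are $k+1$ levels and $k$ hints. Some levels $l<l'$ therefore receive the same hint and produce the same output $\pi$. By (3),
$$q_l\eta_{l'}\ge\frac{\varepsilon^2\eta_{l+1}}{(k+1)\eta_l^2}=\frac{\varepsilon z}{k+1},\qquad\frac{q_{l'}\eta_{l'}}\kappa\ge\frac{\varepsilon^2}{(k+1)\kappa\eta_k}=\frac{\varepsilon z}{k+1}.$$
Losses are nonnegative, so (8) gives
$$q_l\ell_l(\pi)+q_{l'}\ell_{l'}(\pi)\ge\min\Big\{q_l,\frac{q_{l'}}{4\kappa}\Big\}\frac{\theta\eta_{l'}}8\ge\frac{\theta\varepsilon z}{32(k+1)}.$$
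The event $I\notin B$ has probability at least $1/2$. The expected loss under $\mu$ is therefore at least $\varepsilon z/(320(k+1)^{5/2})$, and Lemma 1 completes the proof. ∎

### C.4 A smaller action set

The proof used the cube only to supply $N+1$ sign-valued features and policies $\pi^l$ with prescribed means and small divergence. Suppose $\eta_k\le M^{-1/2}$. By (9), each prescribed mean vector $v=(r_l,\delta_l\sigma)$ has $\|v\|_2\le1$.

Take distinct characters $\chi_0,\dots,\chi_N$ of a group $\mathbb F_2^d$ of order at most $2N+2$. Replace the cube by the pairs $(e,\tau)\in\mathbb F_2^d\times\{\pm1\}$, with features $a_j=\tau\chi_j(e)$. Put $f=\sum_jv_j\chi_j$, and give $\pi^l$ the density
$$1-\mathbb E|f|+|f(e)|+\tau f(e)$$
with respect to the uniform distribution.

This density is nonnegative because $\mathbb E|f|\le\|v\|_2\le1$. Its feature means are $v$. Its $\chi^2$-divergence, which bounds its KL divergence, is $\operatorname{Var}|f|+\mathbb Ef^2\le2\|v\|_2^2$. Thus $\mathbb E_\mu K(\phi)\le\frac45D^2$, and the rest of the proof is unchanged.

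## D Proofs for Section 3.2

### D.1 Learning the initialization

**Lemma 2.** *If $D^*\le D$, the initializations of Algorithm 1 satisfy $\frac1T\sum_tK_t(\phi_t)\le D_T^2$.*

*Proof.* Fix $s$ and put $w_{t,a}=\nu_t^*(s)\pi_t^*(a|s)$. Let $F_t$ be the mean of $\prod_{t'\le t}\prod_a\vartheta_a^{w_{t',a}}$ for $\vartheta$ uniform on the simplex, so that $F_0=1$.

The ratio $F_t/F_{t-1}$ is the expectation of $\prod_a\vartheta_a^{w_{t,a}}$ under a Dirichlet distribution with mean $\phi_t(\cdot|s)$. This product is concave because $\sum_aw_{t,a}\le1$. Jensen's inequality therefore gives
$$F_T\le\prod_{t,a}\phi_t(a|s)^{w_{t,a}}.$$
For any policy $\psi$, the points $\frac T{T+1}\psi(\cdot|s)+\frac1{T+1}\vartheta$ fill a fraction $(T+1)^{1-|\mathcal A|}$ of the simplex. Hence
$$F_T\ge e^{-1}(T+1)^{1-|\mathcal A|}\prod_{t,a}\psi(a|s)^{w_{t,a}}.$$
Take logarithms, sum over $s$, and choose $\psi$ attaining $D^*$. ∎

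### D.2 Within-task bounds

Fix a task and an initialization $\phi$, and put $u=H\sqrt{K(\phi)/M}$. Let $0<\eta\le1$. The performance difference lemma (Kakade & Langford, 2002) states that
$$J_i(\pi^*)-J_i(\pi)=H\,\mathbb E_{s\sim\nu^*}\big\langle Q^i_\pi(s,\cdot),\ \pi^*(\cdot|s)-\pi(\cdot|s)\big\rangle.\tag{10}$$
Define $X_m=H\,\mathbb E_{s\sim\nu^*}\langle G_m(s,\cdot),\pi^*(\cdot|s)-\pi_m(\cdot|s)\rangle$.

**Lemma 3.** *Run (1) with $\alpha=\eta/H$. If $G_m$ has entries in $[-\Lambda_m,\beta_m]$, where $\beta_m,\Lambda_m\in[0,1]$, then*
$$\frac1M\sum_mX_m\le\frac{u^2}\eta+\frac\eta{4M}\sum_m(\beta_m+\Lambda_m).$$

*Proof.* In each state, Hoeffding's lemma gives
$$D_{KL}(\pi^*|\pi_m)-D_{KL}(\pi^*|\pi_{m+1})\ge\alpha\langle G_m,\pi^*-\pi_m\rangle-\alpha^2(\beta_m+\Lambda_m)^2/8.$$
Sum over $m$, average over $\nu^*$, and use $\beta_m+\Lambda_m\le2$. ∎

**Lemma 4.** *Guarded CRPO has $\ell\le2\eta$ if $u\le\eta$. If $u>\eta$, it has*
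$$\ell\le\frac{4u^2}{\eta\max\{\eta,M^{-1/2}\}}.$$

*Proof.* By (10) and Pinsker's inequality, $|J_i(\phi)-J_i(\pi^*)|\le u\sqrt M$ for every $i$. Also by (10), $X_m=\Delta(\pi_m)$ at accepted iterates, and $X_m\ge g(\pi_m)>2\eta$ at the others.

Suppose $u\le\eta$. By Lemma 3, the average of the $X_m$ is at most $5\eta/4$. So $\tilde\pi$ exists and $\Delta(\tilde\pi)\le2\eta$. It passes the guard, since $J_0(\tilde\pi)\ge J_0(\phi)-\eta\sqrt M-2\eta$. Thus $\ell\le2\eta$.

Suppose $u>\eta$. If the output is $\phi$, then $\ell\le u\sqrt M$. If it is $\tilde\pi$, then $g\le2\eta$ and $\Delta\le(u+3\eta)\sqrt M$. In both cases
$$\ell\le\min\{1,\ 4u\sqrt M\}\le\min\{u^2/\eta^2,\ 4u^2\sqrt M/\eta\}.\qquad∎$$

**Lemma 5.** *Let the task have margin $\xi$, and let $\beta=\frac12\max\{\xi,\eta\}$. If $\beta\Delta(\pi)+(g(\pi)-\tau)_+\le Z$ for some $\tau,Z\ge0$, then $\ell(\pi)\le2\tau+\eta+Z/\beta$.*

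*Proof.* Clearly $\Delta\le Z/\beta$. It remains to bound $g$, which we may assume is positive. If $\beta=\eta/2$, then $\Delta\ge-1$ gives $g\le\tau+Z+\eta/2$.

If $\beta=\xi/2$, mix $\pi$ with a policy of margin $\xi$ in the proportion $\xi:g$. The mixture is feasible, so $J_0(\pi^*)\ge\frac\xi{\xi+g}J_0(\pi)$, and hence $\Delta\ge-g/\xi$. Therefore $g\le\tau+Z+g/2$. This gives $g\le2\tau+2Z\le2\tau+Z/\beta$. ∎

**Lemma 6.** *If $\eta\le\xi$, the penalty method has $\ell\le4\eta+2u^2/(\xi\eta)$.*

*Proof.* Put $\beta=\xi/2$ and $\Lambda_m=\mathbf 1\{g(\pi_m)>\eta\}$. By (10),
$$X_m-\eta\Lambda_m\ge\beta\Delta(\pi_m)+(g(\pi_m)-\eta)_+.$$
Under mixing, $\Delta$ is affine and $(g-\eta)_+$ is convex. By Lemma 3, the output therefore satisfies
$$\beta\Delta+(g-\eta)_+\le u^2/\eta+\beta\eta.$$
Apply Lemma 5 with $\tau=\eta$. ∎

### D.3 Putting it together

*Proof of Theorem 3.2.* If $HD_T>\sqrt M$, the claim follows from $\ell\le1$. Otherwise $\varepsilon=HD_T/\sqrt M$, and Lemma 2 gives $\frac1T\sum_tu_t^2\le\varepsilon^2$.

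With hint $j<k$, Lemma 4 gives $\ell_t\le2\eta_j$. With hint $k$, Lemmas 4 and 6 together with (3) give
$$\ell_t\le4\eta_k+\frac{4u_t^2}{\kappa\eta_k}=4\eta_k+\frac{4u_t^2z}\varepsilon.$$
If the hint is $j=1$, then $\eta_j=\varepsilon z$. If it is $j\ge2$, then $u_t>\eta_{j-1}$, so $\eta_j=\eta_{j-1}^2z/\varepsilon\le u_t^2z/\varepsilon$.

In every case $\ell_t\le4\varepsilon z+8u_t^2z/\varepsilon$, whose average is at most $12\varepsilon z$. The last inequality of the theorem holds because $z$ is nonincreasing in $D$. ∎

*Proof of Corollary 1.* Here $M^{-1/2}\le\kappa\le M^{-1/4}$, so $M^{2^{-k-2}}\le z\le M^{2^{-k-1}}$. If $k\ge\log_2\log_2M$, then $z\le\sqrt2$ and Theorem 3.2 applies. If $k\le(1-c)\log_2\log_2M$ for a fixed $c>0$, then $z/(k+1)^{5/2}\to\infty$ and Theorem 3.1 applies. ∎

## E Proof of Theorem 3.3

### E.1 Lower bound

Let $\eta=\mathcal R_1(D)$. Then $\eta\le\kappa$ and $\kappa M\eta^2=D^2$. Put $n=\lceil e^{M\eta^2}\rceil$.

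**The tasks.** The actions are the pairs $(b,j)\in\{0,1\}\times\{0,\dots,n\}$ and a safe action $\bot$. The limit is $1/2$, and
$$c_0(b,j)=\tfrac12+\tfrac b{16},\qquad c_1(b,j)=\tfrac12+\tfrac14(\kappa b-e_j),\qquad c_0(\bot)=0,\qquad c_1(\bot)=\tfrac12-\xi.$$
In the common task, $e_0=\eta/2$ and all other $e_j$ vanish. A rare task additionally has $e_I=\eta$, with $I$ uniform on $\{1,\dots,n\}$. The rare tasks have total probability $\kappa/4$.

Let $w=\pi(\bot)$, let $y$ be the probability that $b=1$, and let $e^*=\max_je_j$. Then $g\ge\frac14(\kappa y-e^*)-\kappa w$. A feasible policy therefore has $J_0\le\frac12+\frac{e^*}{16\kappa}-\frac w4$. The unique optimum has $w=0$ and $y=e^*/\kappa$, and uses only the maximizing $j$.

For every $\pi$ and every $I$,
$$\ell_{\rm common}+4\kappa\,\ell_{\rm rare}\ge\Big[\tfrac14\big(\kappa y-\tfrac\eta2\big)-\kappa w\Big]+4\kappa\Big[\tfrac{\eta/\kappa-y}{16}+\tfrac w2\Big]\ge\frac\eta8.\tag{11}$$

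**Task-similarity.** Let $\phi$ choose $b$ uniformly. Independently, let it choose $j=0$ with probability $1/2$, and otherwise choose $j$ uniformly from $\{1,\dots,n\}$. Then $K(\phi)\le\log4$ in the common task, and $K(\phi)\le\log(4n)\le\log8+M\eta^2$ in a rare one. Since $D\ge2$,
$$\mathbb E_\mu K(\phi)\le\log8+D^2/4<D^2.$$

**Indistinguishability.** A vector $\hat c$ of independent Bernoulli cost samples gives the valid replies $\hat J_1=\langle\hat c,\pi\rangle$ and $\hat Q^1=(1-\gamma)\hat c+\gamma\hat J_1$. Let $P_0$ and $P_I$ be the laws of $M$ such vectors in the common and rare tasks.

They differ in $2M$ samples. Each of these has mean in $[1/2,3/4]$ under $P_0$ and is shifted by $\eta/4$, so its $\chi^2$-divergence is at most $\eta^2/3$. The likelihood ratios for different $I$ are independent under $P_0$. Hence
$$\chi^2\Big(\frac1n\sum_IP_I\ \Big|\ P_0\Big)\le\frac{(1+\eta^2/3)^{2M}}n\le1.$$
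The total variation distance is thus at most $1/2$. We can couple the common and rare cases so that the data, and hence the outputs, agree with probability at least $1/2$.

By (11), the expected loss under $\mu$ is at least $\frac12\cdot\frac1{16}\cdot\frac\eta8=\frac\eta{256}$. Lemma 1 completes the proof. ∎

### E.2 Upper bound

Compute $\varepsilon$ and $\kappa$ from $\tilde D$ with $k=1$, and put $\eta=\mathcal R_1(\tilde D)=\varepsilon/\sqrt\kappa$. We may assume $\eta\le1/16$, since $\ell\le1$. Then $\varepsilon=\tilde D/\sqrt M$. Because $\tilde D\ge1$, we have $\kappa=\max\{\xi,\varepsilon^{2/3}\}=\max\{\xi,\eta\}$. Set $\beta=\kappa/2$.

**The algorithm.** Initialize as in Algorithm 1. Let $\hat g_{m,i}$ be the estimate of $J_i(\pi_m)-d_i$. Define probability vectors on $\{0,\dots,p\}$ by
$$\lambda_{m,i}\propto\exp\Big(\eta\sum_{m'<m}v_{m',i}\Big),\qquad v_{m,0}=0,\qquad v_{m,i}=\hat g_{m,i}-5\eta\quad(i\ge1).$$
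Run (1) with $\alpha=\eta/H$ and $G_m=\beta\hat Q^0_m-\sum_{i\ge1}\lambda_{m,i}\hat Q^i_m$. Output the uniform mixture $\bar\pi$ of the queried policies.

For the analysis, write
$$\Lambda_m=\sum_{i\ge1}\lambda_{m,i},\qquad\Gamma_m=\sum_{i\ge1}\lambda_{m,i}\hat g_{m,i},\qquad\hat g=\max_{i\ge1}\frac1M\sum_m\hat g_{m,i}.$$

**Dual bound.** We have $v_{m,i}\in[-2,1]$, and $e^x\le1+x+x^2$ for $x\le1$. So the logarithm of the normalizer of $\lambda_m$ increases at step $m$ by at most $\eta(\Gamma_m-\eta\Lambda_m)$. It starts at $\log(p+1)$ and ends at or above $\eta M(\hat g-5\eta)_+$. Hence
$$(\hat g-5\eta)_+\le\frac{\log(p+1)}{\eta M}+\frac1M\sum_m(\Gamma_m-\eta\Lambda_m).\tag{12}$$

**Primal bound.** Let $Y_m=X_m-\Gamma_m$, and let $\mathbb E_m$ denote expectation given everything before reply $m$. By (10) and the feasibility of $\pi^*$, we have $\mathbb E_mY_m\ge\beta\Delta(\pi_m)$. Also $|Y_m|\le2H(\beta+\Lambda_m)$.

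With $\omega=\eta/(8H^2)$, Hoeffding's lemma gives
$$\mathbb E_me^{\omega(\mathbb E_mY_m-Y_m)}\le e^{4\omega^2H^2(\beta+\Lambda_m)}=e^{\omega\eta(\beta+\Lambda_m)/2}.$$
Therefore $W=\sum_m\big(\mathbb E_mY_m-Y_m-\frac\eta2(\beta+\Lambda_m)\big)$ satisfies $\mathbb Ee^{\omega W}\le1$, and so $\mathbb EW_+\le8H^2/\eta$. Lemma 3 holds on every sample path and yields
$$\beta\Delta(\bar\pi)\le\frac{u^2}\eta+\frac{W_+}M+\frac1M\sum_m\Big(\tfrac34\eta(\beta+\Lambda_m)-\Gamma_m\Big).\tag{13}$$

**Combining the bounds.** Let
$$\zeta=\max_{i\ge1}\Big(\frac1M\sum_m\big[J_i(\pi_m)-d_i-\hat g_{m,i}\big]\Big)_+.$$
Then $g(\bar\pi)\le\hat g+\zeta$. Each sum is a martingale whose increments have range at most one. The sub-Gaussian maximal inequality gives $\mathbb E\zeta\le\sqrt{\log(p+1)/(2M)}\le\varepsilon\le\eta$.

Adding (12) and (13),
$$\beta\Delta(\bar\pi)+\big(g(\bar\pi)-5\eta-\zeta\big)_+\le\beta\eta+\frac{u^2}\eta+\frac{\log(p+1)}{\eta M}+\frac{W_+}M.$$
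Apply Lemma 5 with $\tau=5\eta+\zeta$, take expectations, and average over the tasks using Lemma 2. This gives
$$\bar R^+\le14\eta+\frac{H^2D_T^2+\log(p+1)+8H^2}{\beta\eta M}=14\eta+\frac{2\varepsilon^2}{\kappa\eta}=16\eta.\qquad∎$$
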